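\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,braket,hyperref}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Reusable Quantum Oracles for Conditional Value-at-Risk:\\ Tight Query Bounds for All Portfolios at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Monte Carlo sample, once drawn, gives the Conditional Value-at-Risk (CVaR) of every portfolio. Quantum CVaR oracles are faster, but each run serves one portfolio. We ask how many quantum queries are needed to build a classical scenario model whose CVaR is $\epsilon$-accurate for all long-only portfolios simultaneously. For every fixed number $d$ of assets we determine the answer up to logarithmic factors, jointly in $\epsilon$ and the tail probability $\beta$. For $d\le4$ it is $\beta^{-1/2}\epsilon^{-1}$, the cost of a single portfolio. For $d=5,6$ it is $\beta^{-1/2}\epsilon^{-2(d-1)/(d+2)}$. For $d\ge7$ it is the smaller of $\beta^{-(d-2)/(d+2)}\epsilon^{-2(d-1)/(d+2)}$ and $\beta^{-1/2}\epsilon^{-(d-1)/4}$. Monte Carlo needs $\beta^{-1}\epsilon^{-2}$ samples. Thus the full quadratic speedup in accuracy survives reuse up to four assets, and the full quadratic speedup in tail probability up to six. Returns are assumed only to be bounded.
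\end{abstract}

\section{Introduction}

Conditional Value-at-Risk (CVaR) is the average loss over the worst $\beta=1-\alpha$ fraction of outcomes. It is seldom needed for only one portfolio. The same return model is used to trace efficient frontiers, test proposed trades and reoptimize under new constraints. The scenario method of Rockafellar and Uryasev~\cite{RU} suits this practice: one sample of size $\Ot(\beta^{-1}\epsilon^{-2})$ is $\epsilon$-accurate for every portfolio, and the simulator is not needed again.

Quantum algorithms reduce the cost of each individual estimate. Woerner and Egger~\cite{WE} applied amplitude estimation~\cite{BHMT} to CVaR, and Miyamoto~\cite{Miy} treated risk contributions. Skarlatos and Konofaos~\cite{SK} built a CVaR subgradient oracle from a Value-at-Risk (VaR) search, a tail flag and payload rotations, and ran it at each step of a descent method. Jannapureddy and Tseng~\cite{JT} showed that one CVaR value costs $\widetilde\Theta(\beta^{-1/2}\epsilon^{-1})$ queries.

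In these methods the portfolio is wired into the tail flag, so a new portfolio requires new queries. The comparison in~\cite{SK} charges Monte Carlo in the same way, although classical samples can be kept. This raises a question: \emph{how much of the quantum speedup remains if the result must be as reusable as a sample?} Existing tools give a weak answer. Multivariate mean estimation~\cite{CHJ} on an $\epsilon$-grid of portfolios costs $\Ot(\beta^{-1/2}\epsilon^{-(d+1)/2})$ even when all thresholds are supplied. From three assets on, this has no advantage in $\epsilon$. Multilevel quantum parametric integration~\cite{Wie} concerns smooth integrands and a known measure. Quantum algorithms for low-dimensional convex bodies~\cite{CAG} assume a membership oracle.

We answer the question for every fixed $d$, with matching bounds in both $\epsilon$ and $\beta$. Geometrically, CVaR is the support function of a zonoid trimmed region~\cite{KM}, and two of our exponents have classical relatives. The exponent $2(d-1)/(d+2)$ governs the approximation of zonoids by zonotopes~\cite{BLM,Mat} and the size of $\ell_1$ subspace sketches~\cite{LLW}. The exponent $(d-1)/4$ is half of the one for polytope approximation~\cite{Dud,BI}. Those results compress a known object. Here the object must be found through queries, its tail sets depend on the unknown distribution, and the rarity of the tail changes the answer.

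\section{Main Propositions}

Fix $d\ge2$, put $k=d-1$, and let $\W$ be the probability simplex in $\R^d$. Returns $r$ follow an unknown distribution $\mathcal D$ on a known finite set $\mathcal R\subset[-1,1]^d$. The loss is $L(w)=-w^\top r$. As in~\cite{SK}, access is through a unitary with
\[
U_{\mathcal D}\ket0=\sum_{r\in\mathcal R}\sqrt{p_r}\ket r .
\]
A query is one use of $U_{\mathcal D}$ or its inverse, possibly controlled. Algorithms must work for every such unitary, and only queries are counted. Throughout, $0<\beta\le1/2$ and $0<\epsilon\le\epsilon_0(d)$, a small constant. Implied constants depend only on $d$, and $\Ot$ also hides powers of $\log(1/(\beta\epsilon\eta))$, where $\eta$ is the failure probability.

With $\nu=\max\{1,2k/(k+3)\}$, define
\begin{equation}\label{eq:Q}
Q=\beta^{-1/2}\max\Big\{\tau^{-k/4}(\tau/\epsilon)^{\nu}\;:\;\max(\epsilon,\beta^{2/k})\le\tau\le1\Big\}.
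\end{equation}
The maximum is at an endpoint, and $\nu\ge k/4$ exactly when $k\le5$. Hence
\[
Q=\begin{cases}
\beta^{-1/2}\epsilon^{-1}, & d\le4,\\[2pt]
\beta^{-1/2}\epsilon^{-\frac{2(d-1)}{d+2}}, & d=5,6,\\[2pt]
\min\Big\{\beta^{-\frac{d-2}{d+2}}\epsilon^{-\frac{2(d-1)}{d+2}},\ \beta^{-1/2}\epsilon^{-\frac{d-1}{4}}\Big\}, & d\ge7.
\end{cases}
\]
Our three propositions give (i) an algorithm, (ii) a matching lower bound and (iii) the consequences for subgradient oracles. Appendix~\ref{app:prelim} contains the definitions and the cited tools.

\begin{proposition}[Query complexity of a reusable model]\label{prop:upper}
With $\Ot(Q)$ queries one can output a classical description of a distribution $\widehat{\mathcal D}$ on $\mathcal R$ such that, with probability at least $1-\eta$,
\[
\sup_{w\in\W}\big|\CVaR^{\widehat{\mathcal D}}_\alpha(w)-\CVaR^{\mathcal D}_\alpha(w)\big|\le\epsilon .
\]
The bound does not depend on $\mathcal R$. See Appendix~\ref{app:upper} for the proof.
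\end{proposition}

\begin{proposition}[Matching lower bound]\label{prop:lower}
For all $\beta$ and $\epsilon$ there is a set $\mathcal R$ on which $\Omega(Q)$ queries are needed to output, with probability $2/3$, a classical description of any function uniformly within $\epsilon$ of $\CVaR_\alpha$ on $\W$. With classical samples, the worst-case cost of this task is $\widetilde\Theta(\beta^{-1}\epsilon^{-2})$. See Appendix~\ref{app:lower} for the proof.
\end{proposition}

\begin{proposition}[Subgradients and optimization without further queries]\label{prop:reuse}
Suppose the algorithm of Proposition~\ref{prop:upper} succeeds, and let $\widehat g(w)$ be a CVaR subgradient under $\widehat{\mathcal D}$. Then, for all $w,w'\in\W$,
\[
\CVaR_\alpha(w')\ge\CVaR_\alpha(w)+\widehat g(w)^\top(w'-w)-2\epsilon .
\]
For every subset of $\W$ and every known cost $\varphi$, convex or not, a minimizer of $\CVaR^{\widehat{\mathcal D}}_\alpha+\varphi$ on that subset is $2\epsilon$-optimal under $\mathcal D$. Moreover, $\Omega(Q)$ queries are needed to output a map that is within $\ell_2$ distance $\epsilon$ of a true subgradient at every $w\in\W$. See Appendix~\ref{app:reuse} for the proof.
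\end{proposition}

\section{A Reusable Quantum CVaR Oracle}\label{sec:oracle}

Duplicating assets reduces $d<4$ to $d=4$ without changing $Q$, so in this section $k\ge3$. Write $x=-r$, let $P$ be its law on $\mathcal X=-\mathcal R$, and put
\[
F(w,z)=z+\beta^{-1}\E(w^\top x-z)_+,\qquad C(w)=\CVaR_\alpha(w)=\min_zF(w,z).
\]
We identify a portfolio--threshold pair $(w,z)$ with the affine function $\ell(x)=w^\top x-z$. The algorithm keeps a finite set of such pairs and repeatedly discards those with poor thresholds. The five lemmas below are proved in Appendix~\ref{app:upper}. Each randomized subroutine fails with probability at most $\eta$.

\subsection{State Preparation and Restricted Sampling}

For $S\subseteq\mathcal X$ write $P_S(B)=P(B\cap S)$. Let $\mathcal B$ be the class of Boolean combinations of at most six open or closed halfspaces. Amplitude amplification lets us imitate the part of an $n$-point sample that falls in a rare set.

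\begin{lemma}\label{lem:sample}
Given $S$, a bound $\gamma\ge P(S)$ and $n\ge2$, one can use $O\big((n\sqrt\gamma+\sqrt n)\,\mathrm{polylog}(n/\eta)\big)$ queries to obtain a nonnegative measure $\widehat P$ on $S$ with
\begin{equation}\label{eq:sample}
|\widehat P(B)-P_S(B)|\le\sqrt{P_S(B)/n}+1/n\qquad\text{for all }B\in\mathcal B .
\end{equation}
\end{lemma}

\subsection{Tail Layers}

The tail of each portfolio is rare, but the union of the tails need not be. We therefore sort scenarios by their largest exceedance. For a nonempty finite $A\subset\W\times[-1,\infty)$ and $0<t\le2$, let
\[
S_t=\Big\{x\in\mathcal X:\ t<\max_{\ell\in A}\ell(x)\le2t\Big\},\qquad
N(t)=\Big(\frac{\log(4/t)}{t}\Big)^{k/2}.
\]
Membership in $S_t$ can be tested without queries.

\begin{lemma}\label{lem:mass}
If $P(\ell>0)\le b$ for all $\ell\in A$, then $P(S_t)=O(bN(t))$.
\end{lemma}

\subsection{Estimating All VaR Thresholds}

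Fix a finite $\epsilon/4$-net $\W_\epsilon\subset\W$ in the $\ell_1$ norm. We raise the thresholds of all its portfolios together, sampling only scenarios that still exceed one of them. The idea of sampling violators comes from Clarkson's linear programming algorithm~\cite{Cla}.

\begin{lemma}\label{lem:var}
With $\Ot(\min\{\beta^{-1},\beta^{-1/2}\epsilon^{-k/4}\})$ queries one can find $q:\W_\epsilon\to\R$ such that, for every $w\in\W_\epsilon$,
\[
-1\le q(w)\le\VaR_\alpha(w)+\epsilon/8,\qquad P(w^\top x>q(w))\le4\beta .
\]
\end{lemma}

\subsection{Shared Tail Indicators}

Call $A$ \emph{$\delta$-valid} if every $\ell=(w,z)\in A$ satisfies $P(\ell>0)\le4\beta$ and $F(w,z)\le C(w)+\delta$. Replacing the tail flag of $\ell$ by the indicator of a set $H$ leaves the residual
\[
\rho_{\ell,H}=\ell_+-\ell\,\one_H=|\ell|\,\one_{H\triangle\{\ell>0\}}\ \ge0 .
\]
For fixed $H$, the payloads $\ell\,\one_H$ span a space of dimension at most $d+1$. One flag can thus serve many portfolios, provided their residuals are small.

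Fix a layer $S=S_t$ and a measure $\mu$ on it. A \emph{$K$-hierarchy of depth $J$ for $\mu$} consists of partitions $\Pi_0=\{A\},\Pi_1,\dots,\Pi_J$ of $A$, each refining the previous one, and a flag $H_R$ for each cell $R$ of each level. Flags are Boolean combinations of at most four halfspaces, and the flag at level $0$ is empty. For $\ell\in R\in\Pi_j$ we require
\begin{equation}\label{eq:hier}
|\Pi_j|\le K(j+1)N(t)2^{jk},\qquad \max_S\rho_{\ell,H_R}\le Kt,\qquad \int\rho_{\ell,H_R}^2\,d\mu\le K\beta t^28^{-j}.
\end{equation}

\begin{lemma}\label{lem:hier}
If $A$ is $\delta$-valid and $8^J\le128t/\delta$, there is an $O(1)$-hierarchy of depth $J$ for $P_S$.
\end{lemma}

This is the main geometric step. The pairs $(w,z)$ have $k+1$ parameters, yet the number of cells grows essentially as $2^{jk}$. The reason is that little probability can lie between two well-separated thresholds that are both nearly optimal.

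\subsection{Payload Estimation and Accuracy}

We estimate all differences between consecutive levels by quantum multivariate mean estimation, and the last residual by restricted sampling. The depth $J$ balances the two costs.

\begin{lemma}\label{lem:estimate}
Given a $\delta$-valid set $A$ with $\epsilon\le\delta\le8$, one can use $\Ot(Q)$ queries to obtain $\widehat F$ with $\max_A|\widehat F-F|\le\delta/16$.
\end{lemma}

\subsection{The Complete Algorithm}\label{sec:alg}

\begin{enumerate}
\item \textbf{Thresholds.} Compute $q$ by Lemma~\ref{lem:var}. Let $A$ consist of the pairs $(w,z)$ with $w\in\W_\epsilon$, $z\le2$ and $z=q(w)+i\epsilon/8$ for an integer $i\ge0$.
\item \textbf{Refinement.} For $\delta=8,4,2,\dots$, as long as $\delta\ge\epsilon$, do the following. Compute $\widehat F$ by Lemma~\ref{lem:estimate}, set $\widehat C(w)=\min_{z:(w,z)\in A}\widehat F(w,z)$, and delete the pairs with $\widehat F(w,z)>\widehat C(w)+\delta/8$.
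\item \textbf{Output.} Return any distribution on $\mathcal R$ whose CVaR is within $\epsilon/4$ of the last $\widehat C$ on $\W_\epsilon$.
\end{enumerate}

\paragraph{Implementability.} We find hierarchies and the output distribution by exhaustive classical search. We claim no bound on gates or classical time.

\section{Analysis of the Rates}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Assets & All portfolios, quantum & All portfolios, Monte Carlo\\
\midrule
$2,3,4$ & $\beta^{-1/2}\epsilon^{-1}$ & $\beta^{-1}\epsilon^{-2}$\\
$5$ & $\beta^{-1/2}\epsilon^{-8/7}$ & $\beta^{-1}\epsilon^{-2}$\\
$6$ & $\beta^{-1/2}\epsilon^{-5/4}$ & $\beta^{-1}\epsilon^{-2}$\\
$7$ & $\min\{\beta^{-5/9}\epsilon^{-4/3},\ \beta^{-1/2}\epsilon^{-3/2}\}$ & $\beta^{-1}\epsilon^{-2}$\\
$10$ & $\min\{\beta^{-2/3}\epsilon^{-3/2},\ \beta^{-1/2}\epsilon^{-9/4}\}$ & $\beta^{-1}\epsilon^{-2}$\\
\bottomrule
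\end{tabular}
\caption{Optimal worst-case costs, up to logarithmic factors.}
\end{table}

\subsection{The Two Transitions}

Formula~\eqref{eq:Q} describes the hard instances. The simplex can hold about $\tau^{-k/2}$ groups of portfolios with disjoint tails, each with exceedances of size $\tau$. These tails have total probability about $\beta\tau^{-k/2}$, which explains the constraint $\tau\ge\beta^{2/k}$. Each tail can hide $(\tau/\epsilon)^{2k/(k+3)}$ bits that are visible at accuracy $\epsilon$. Reading them costs the number of bits divided by the square root of the total probability.

Beyond four assets, one tail holds more than $1/\epsilon$ bits, and reuse is no longer free. Beyond six assets, many shallow tails are harder than one deep tail. When $\beta\ge\epsilon^{(d-1)/2}$, these tails occupy a constant fraction of the probability space, and the exponent of $1/\beta$ exceeds $1/2$.

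\subsection{Discussion}

A polynomial advantage remains for every fixed $d$. In the range $\beta\ge\epsilon^{(d-1)/2}$, both exponents approach their classical values as $d$ grows. By Proposition~\ref{prop:reuse}, the $O(1/\epsilon)$ cost of the oracle in~\cite{SK} cannot be turned into a one-time cost when $d\ge5$. This does not obstruct solving a single convex problem, for which $\Ot(1/\epsilon)$ quantum stochastic gradient queries suffice in fixed dimension~\cite{SZ}.

\section{Future Work}

\subsection{Time complexity and growing dimension}
It remains to construct the hierarchies efficiently, and to determine the complexity when $d$ grows with $1/\epsilon$.

\subsection{Stronger forms of reuse}
Our model gives approximate subgradient inequalities at one confidence level. For subgradients accurate in $\ell_2$, or for a whole range of levels, our lower bound applies but we do not claim that it is tight.

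\appendix

\section{Preliminaries}\label{app:prelim}

We use $x$, $P$, $F$ and $C$ as in Section~\ref{sec:oracle}. The Euclidean norm is $|\cdot|$, and $h_D(w)=\max_{y\in D}w^\top y$ is the support function of $D$.

\paragraph{VaR, CVaR and subgradients.} The threshold $\VaR_\alpha(w)=\inf\{z:P(w^\top x>z)\le\beta\}$ minimizes $F(w,\cdot)$. So does any $z$ with $P(w^\top x>z)\le\beta\le P(w^\top x\ge z)$~\cite{RU}. Equivalently, $C=h_Z$ on $\R^d$, where
\[
Z=\{\beta^{-1}\E[\xi x]:\ 0\le\xi\le1,\ \E\xi=\beta\}\subseteq[-1,1]^d .
\]
The maximum is attained by a function $\xi_w$ of $x$ that is $1$ where $w^\top x>\VaR_\alpha(w)$, is $0$ where $w^\top x<\VaR_\alpha(w)$, and is constant on ties. The vector $g(w)=\beta^{-1}\E[\xi_wx]$ is a subgradient of $C$ at $w$. By homogeneity, every subgradient $g$ at $w$ satisfies $w^\top g=C(w)$.

\paragraph{Amplitude estimation and amplification~\cite{BHMT}.} Let a known event have probability $p$. With $O(M\log(1/\eta))$ queries one can estimate $p$ to within $O(\sqrt p/M+1/M^2)$. With $O(p^{-1/2}\log(1/\eta))$ queries one can draw a sample conditioned on the event. Each procedure fails with probability at most $\eta$.

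\paragraph{Multivariate means~\cite[Theorem 3.4]{CHJ}.} Let $X:\mathcal X\to\R^M$ be known, with $\E|X|^2\le V$. Then $\E X$ can be estimated to $\ell_\infty$ error $a$, with failure probability $\eta$, using $O(1+\sqrt V/a)$ queries up to factors polylogarithmic in $M$, $1/\eta$ and $2+\sqrt V/a$.

\paragraph{Relative deviations~\cite[Section 5.1]{BBL}.} Let $\mu_m$ be the empirical measure of $m\ge2$ independent samples from $\mu$. For a class of bounded VC dimension, such as $\mathcal B$, with probability $1-\eta$ all its sets satisfy
\[
|\mu_m(B)-\mu(B)|=O\Big(\sqrt{\mu(B)\log(m/\eta)/m}+\log(m/\eta)/m\Big).
\]

\paragraph{Self-concordance.} For a convex body $D$, the function $w\mapsto\log\int_De^{w^\top y}dy$ is self-concordant~\cite[Section 4]{BE}. This property survives affine substitution and the addition of a convex quadratic. Let $\Phi$ be self-concordant with positive definite Hessian, and write $\|v\|_w^2=v^\top\nabla^2\Phi(w)v$. If $\|w'-w\|_w\le a<1$, then~\cite[Theorem 2.1.1]{NN}
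\begin{equation}\label{eq:dikin}
(1-a)\|\cdot\|_w\le\|\cdot\|_{w'}\le(1-a)^{-1}\|\cdot\|_w .
\end{equation}

\section{Proofs of the Main Propositions}

\subsection{Proof of Proposition~\ref{prop:upper} (Reusable model)}\label{app:upper}

We prove the lemmas first and then analyze the algorithm. Recall that $k\ge3$.

\subsubsection{Restricted sampling (Lemma~\ref{lem:sample})}

Let $p=P(S)$. With $O(\sqrt n\log(1/\eta))$ queries, obtain $\widehat p$ such that $|\widehat p-p|\le\frac1{12}(\sqrt{p/n}+1/n)$. If $\widehat p\le1/(2n)$, then $p\le1/n$, and $\widehat P=0$ satisfies~\eqref{eq:sample}.

Otherwise $p\ge1/(4n)$ and $|\widehat p-p|\le p/2$. Draw $m=\lceil Kn\widehat p\log(n/\eta)\rceil$ samples from $\mu=P(\cdot\mid S)$, where $K$ is a large constant. This costs $O(n\sqrt p\,\mathrm{polylog}(n/\eta))$ queries. Put $\widehat P=\widehat p\,\mu_m$. Then
\[
|\widehat P(B)-P_S(B)|\le|\widehat p-p|\,\mu(B)+\widehat p\,|\mu_m(B)-\mu(B)| .
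\]
Since $p\mu(B)=P_S(B)$ and $\mu(B)\le1$, the first term is at most half the right side of~\eqref{eq:sample}. The relative deviation bound gives the same for the second. \qed

\subsubsection{Local coordinates and layer mass (Lemma~\ref{lem:mass})}\label{app:local}

Assume that $S=S_t$ is nonempty. Step 1 is a version of the economical coverings by Macbeath regions~\cite{AFM,AM}. We give a short proof that loses a logarithmic factor.

\paragraph{Step 1: An ellipsoid cover.} We show that $\W$ is covered by $O(N(t))$ ellipsoids $E=\{w_E+Tv:v\in\R^k,\ |v|\le1\}$ in its affine hull, on each of which $h=h_S+C$ satisfies
\begin{equation}\label{eq:second}
h(w_E+Tv)+h(w_E-Tv)-2h(w_E)\le t\qquad(|v|\le2).
\end{equation}
Let $D=\operatorname{conv}(S)+Z+[-1,1]^d$. Since $h_D-h$ is convex, it suffices to prove~\eqref{eq:second} for $h_D$. For $0<s\le1/2$, define on the affine hull of $\W$ the self-concordant function
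\[
\Phi(w)=\log\int_De^{w^\top y/s}\,dy+\tfrac12|w|^2 .
\]
For $|w|\le3$ we have $|s\Phi(w)-h_D(w)|=O(s\log(1/s))$. The upper estimate uses $\operatorname{vol}D\le6^d$. For the lower estimate, integrate over $(1-s)y^*+sD$, where $y^*$ maximizes $w^\top y$ on $D$. This set has volume at least $(2s)^d$, and $w^\top y\ge h_D(w)-O(s)$ on it.

Write $B(w,a)=\{w':\|w'-w\|_w\le a\}$, and consider disjoint sets $B(w_i,1/20)$ with $w_i\in\W$. Because $\nabla^2\Phi\succeq I$, they lie in the part $\Omega$ of the affine hull where $|w|\le2$. By~\eqref{eq:dikin}, the integral of $\sqrt{\det\nabla^2\Phi}$ over each is bounded below by a positive constant. Convexity and the bound $|\Phi|=O(1/s)$ for $|w|\le3$ give $|\nabla\Phi|=O(1/s)$ on $\Omega$. As $\nabla\Phi$ is injective, Cauchy--Schwarz gives
\[
\int_\Omega\sqrt{\det\nabla^2\Phi}\le\big(\operatorname{vol}\Omega\cdot\operatorname{vol}\nabla\Phi(\Omega)\big)^{1/2}=O(s^{-k/2}).
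\]
So a maximal disjoint family has $O(s^{-k/2})$ members.

For each $w\in\W$, the set $B(w,1/20)$ meets some member. Then~\eqref{eq:dikin} gives $\|w-w_i\|_{w_i}\le(1+(20/19)^2)/20<1/4$. We take the sets $B(w_i,1/4)$ as our ellipsoids. On $B(w_i,1/2)$ we have $\nabla^2\Phi\preceq4\nabla^2\Phi(w_i)$, so the second difference of $\Phi$ about $w_i$ is at most $1$. That of $h_D$ is therefore $O(s\log(1/s))$. Choosing $s=ct/\log(4/t)$ with $c$ small proves the claim.

Both $h_S$ and $C$ are convex, so each satisfies~\eqref{eq:second}. Hence for $|v|\le2$ each exceeds any of its supporting affine functions at $w_E$ by at most $t$.

\paragraph{Step 2: Coordinates.} Assign each $\ell=(w,z)\in A$ to one ellipsoid containing $w$. Call $\ell$ \emph{active} if it is positive somewhere on $S$. Fix $E$, and let $x_E\in S$ maximize $w_E^\top x$. For $w=w_E+Tv$ and $x\in S$, put
\[
a_x(v)=\frac{w^\top(x-x_E)}t,\qquad \zeta=\frac{z-w^\top x_E}t,\qquad\text{so that}\qquad\frac{\ell(x)}t=a_x(v)-\zeta .
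\]
The function $a_x$ is affine. By Step 1, $a_x(v)\le(h_S(w)-w^\top x_E)/t\le1$ for $|v|\le2$. Since $\ell(x_E)\le2t$, we have $\zeta\ge-2$. Active pairs also have $\zeta<1$.

Let $G=\{x\in S:a_x(0)\ge-5\}$, the intersection of $S$ with a halfspace. Then
\begin{equation}\label{eq:cap}
\ell\le0\text{ on }S\setminus G\text{ for every $\ell$ assigned to }E,\qquad|\nabla a_x|\le3\text{ for }x\in G .
\end{equation}
For the first claim, suppose $\ell(x)>0$. Then $a_x(v)>-2$ at a point with $|v|\le1$. A unit step along $\nabla a_x$ shows that $|\nabla a_x|\le3$, so $a_x(0)\ge-5$. The second claim follows from $a_x(0)+2|\nabla a_x|\le1$.

\paragraph{Step 3: Mass.} Among the active pairs assigned to $E$, choose a $1/2$-net for the metric $3|v-v'|+|\zeta-\zeta'|$. It has $O(1)$ elements. Each $x\in S$ has $\ell(x)>t$ for some $\ell\in A$. By~\eqref{eq:cap}, a net element $\ell'$ of the same ellipsoid has $\ell'(x)>t/2$. Thus $S$ is covered by $O(N(t))$ sets $\{\ell'>0\}$, each of probability at most $b$. \qed

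\subsubsection{Thresholds (Lemma~\ref{lem:var})}

Put $s=\epsilon/(8\log_2(1/\beta))$ and $b_j=2^{-j}$. Starting from $q_0=-1$, we maintain for all $w\in\W_\epsilon$
\[
-1\le q_j(w)\le\VaR_\alpha(w)+js,\qquad P(w^\top x>q_j(w))\le b_j .
\]
We stop when $b_j<4\beta$, which takes at most $\log_2(1/\beta)$ steps.

Suppose $b_j\ge4\beta$, and let $S=\{x\in\mathcal X:\max_w(w^\top x-q_j(w))>s\}$. Summing Lemma~\ref{lem:mass} over $t=s,2s,4s,\dots$ gives $P(S)=\Ot(b_j\epsilon^{-k/2})$. Apply Lemma~\ref{lem:sample} with $n=100/b_j$. Let $q_{j+1}(w)$ be the least $z\ge q_j(w)+s$ with $\widehat P(w^\top x>z)\le3b_j/8$.

All events $\{w^\top x>z\}$ with $z\ge q_j(w)+s$ lie in $S$. By~\eqref{eq:sample}, those of probability above $b_j/2$ have $\widehat P>3b_j/8$, and those of probability at most $b_j/4$ have $\widehat P<3b_j/8$. The first fact gives the new probability bound. The second, applied at $z=\VaR_\alpha(w)+(j+1)s$, gives the new upper bound on $q_{j+1}$. The step costs $\Ot(\min\{b_j^{-1},b_j^{-1/2}\epsilon^{-k/4}\})$ queries, and $b_j\ge4\beta$. \qed

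\subsubsection{Existence of a hierarchy (Lemma~\ref{lem:hier})}

At level $0$ the residual is $\ell_+$. On $S$ it is at most $2t$, and its second moment under $P_S$ is at most $16\beta t^2$. At later levels the inactive pairs form one cell, with empty flag and zero residual on $S$. It remains to partition the active pairs assigned to each ellipsoid $E$ of Section~\ref{app:local}.

\paragraph{Step 1: Controlling portfolios and subgradients together.} By~\eqref{eq:second}, the convex function $v\mapsto(C(w)-w^\top g(w_E))/t$ takes values in $[0,1]$ for $|v|\le2$. So for $|v|\le1$ its subgradient $y=T^\top(g(w)-g(w_E))/t$ has $|y|\le1$. Following the device of~\cite{Dud,BI}, we use the coordinate $\omega=v+y$, which has $|\omega|\le2$. For two portfolios, monotonicity of subgradients gives $(v-v')^\top(y-y')\ge0$. Consequently
\begin{equation}\label{eq:minty}
|v-v'|\le|\omega-\omega'|,\qquad C(w)-w^\top g(w')\le(w-w')^\top(g(w)-g(w'))\le t|\omega-\omega'|^2 .
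\end{equation}
Let $H(w')=\{\xi_{w'}\ge1/2\}$, an open or closed halfspace. Pointwise we have $\rho_{\ell,H(w')}\le2(\ell_+-\ell\xi_{w'})$. Since $\E\xi_{w'}=\beta$ and $A$ is $\delta$-valid,
\begin{equation}\label{eq:L1}
\E\rho_{\ell,H(w')}\le2\beta\big(F(w,z)-w^\top g(w')\big)\le2\beta\big(\delta+t|\omega-\omega'|^2\big).
\end{equation}

\paragraph{Step 2: A flag for each cube.} Represent each pair by its point $(\omega,\zeta)$, which lies in a bounded subset of $\R^{k+1}$. Consider half-open dyadic cubes of side $\lambda\in\{1,\frac12,\dots,2^{-J}\}$, keeping only those that contain a pair. A \emph{column} is the set of cubes of a given side with the same projection to the $\omega$ coordinates. There are $O(\lambda^{-k})$ columns of side $\lambda$.

In each column fix one pair, with portfolio $w^*$ and coordinate $v^*$. Set $H^*=H(w^*)$ and $b(x)=a_x(v^*)$. The hypothesis on $J$ gives $\delta\le128t\lambda^2$, so~\eqref{eq:L1} yields
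\begin{equation}\label{eq:col}
\E\rho_{\ell,H^*}=O(\beta t\lambda^2)\qquad\text{for every $\ell$ in the column.}
\end{equation}
Let $R$ be a cube of the column, with $\zeta$-interval $[\zeta_R,\zeta_R+\lambda)$, and put $\kappa=3\sqrt k+1$. By~\eqref{eq:cap} and~\eqref{eq:minty},
\begin{equation}\label{eq:height}
\big|\ell(x)/t-(b(x)-\zeta_R)\big|\le\kappa\lambda\qquad(\ell\in R,\ x\in G).
\end{equation}
Define a slab and a flag by
\[
Y_R=\{x\in G:|b(x)-\zeta_R|\le\kappa\lambda\},\qquad H_R=\{x\in G:b(x)>\zeta_R+\kappa\lambda\}\cup(Y_R\cap H^*).
\]
As $b$ is affine in $x$, the flag agrees on $S$ with a Boolean combination of four halfspaces. By~\eqref{eq:cap} and~\eqref{eq:height}, each $\ell\in R$ satisfies on $S$
\begin{equation}\label{eq:res}
\rho_{\ell,H_R}=\rho_{\ell,H^*}\one_{Y_R}\le2\kappa\lambda t\,\one_{Y_R}.
\end{equation}

\paragraph{Step 3: A bound for a whole column.} Let $\mathcal E(R)=\max_{\ell\in R}\int\rho_{\ell,H_R}^2\,dP_S$. We claim that, for a constant $K_0$,
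\begin{equation}\label{eq:energy}
\sum_{R\text{ in the column}}\mathcal E(R)\le K_0\beta t^2\lambda^3 .
\end{equation}
Each single term is $O(\beta t^2\lambda^3)$ by~\eqref{eq:col} and~\eqref{eq:res}. Let $R^-$ and $R^+$ be the cubes of the column with least and greatest $\zeta_R$, and choose $\ell^\pm\in R^\pm$. All but $O(1)$ cubes are \emph{interior}, meaning that
\[
\zeta_{R^-}+(2\kappa+1)\lambda\le\zeta_R\le\zeta_{R^+}-(2\kappa+1)\lambda .
\]
If $x$ lies in the slab of an interior cube, then~\eqref{eq:height} gives $\ell^-(x)\ge\lambda t$ and $\ell^+(x)\le-\lambda t$. Whether or not $x\in H^*$, it follows that
\[
\rho_{\ell^-,H^*}(x)+\rho_{\ell^+,H^*}(x)\ge\lambda t .
\]
By~\eqref{eq:col} and Markov's inequality, the union of the interior slabs has probability $O(\beta\lambda)$. Each point lies in $O(1)$ slabs of the column, and $\mathcal E(R)\le4\kappa^2\lambda^2t^2P(Y_R)$. Summing proves~\eqref{eq:energy}.

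\paragraph{Step 4: Partitions.} For $1\le j\le J$, call a cube \emph{$j$-heavy} if $\mathcal E(R)>K_0\beta t^28^{-j}$. By~\eqref{eq:energy}, no cube of side $2^{-j}$ is $j$-heavy, and a column of side $\lambda$ has at most $8^j\lambda^3$ such cubes. Since $k\ge3$, the number of $j$-heavy cubes is
\[
\sum_{\text{dyadic }\lambda\in[2^{-j},1]}O(8^j\lambda^{3-k})=O\big((j+1)2^{jk}\big).
\]
Form $\Pi_j$ by starting from the unit cubes and subdividing $j$-heavy cubes until none remains. This gives $O((j+1)2^{jk})$ cells per ellipsoid. A $j$-heavy cube is also $(j+1)$-heavy, so the partitions are nested. Together with~\eqref{eq:res}, this proves~\eqref{eq:hier}. \qed

\subsubsection{Uniform estimation (Lemma~\ref{lem:estimate})}

\paragraph{Step 1: Reduction to one layer.} Since $P(\ell>0)\le4\beta$, the scenarios with $\max_A\ell\le\delta/128$ contribute at most $\beta\delta/32$ to any $\E\ell_+$. The other scenarios lie in the $O(\log(1/\epsilon))$ layers $S_t$ with $t=2^i\delta/128<2$, $i\ge0$. It suffices to estimate $\int\ell_+\,dP_S$ on each layer $S=S_t$, uniformly over $A$, to within $\beta\delta/32$ divided by the number of layers. Put
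\[
u=\frac{128t}\delta\ge1,\qquad\tau=\max(t,\beta^{2/k}),\qquad m=\big(u\,(t/\tau)^{k/4}\big)^{2/(k+3)},\qquad J=\max(0,\lfloor\log_2m\rfloor).
\]
Then $8^J\le u^{6/(k+3)}\le u$, so Lemma~\ref{lem:hier} applies. Let $\Lambda$ be a sufficiently large power of $\log(1/(\beta\epsilon))$.

\paragraph{Step 2: Finding a hierarchy.} Lemma~\ref{lem:mass} and $P(S)\le1$ give $P(S)=\Ot(\beta\tau^{-k/2})$. Apply Lemma~\ref{lem:sample} with $n=\lceil\Lambda u^28^{-J}/\beta\rceil$, and note that $n\ge8^J/\beta$. Since $\sqrt n\le n\sqrt\beta$, $\tau\le2$ and $2^J\ge m/2$, the cost is
\begin{equation}\label{eq:cost}
\Ot\big(\beta^{-1/2}\tau^{-k/4}u^2m^{-3}\big).
\end{equation}
For every affine $\ell$ and every possible flag $H$, the superlevel sets of $\rho=\rho_{\ell,H}$ belong to $\mathcal B$. The right side of~\eqref{eq:sample} is at most $P_S(B)/2+3/(2n)$. If $\rho=O(t)$ on $S$, integration over superlevel sets therefore shows that each of $\int\rho^2d\widehat P$ and $\int\rho^2dP_S$ is at most twice the other plus $O(t^2/n)$. Also $t^2/n\le\beta t^28^{-J}$.

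Hence the hierarchy of Lemma~\ref{lem:hier} is a $K_1$-hierarchy for $\widehat P$, where $K_1$ depends only on $d$. Search for any $K_1$-hierarchy of depth $J$ for $\widehat P$. This is a finite search that uses no queries. By the same comparison, the result is a $K_2$-hierarchy for $P_S$, with $K_2$ constant.

Write $H_j$ for the flag of the level-$j$ cell containing $\ell$. Then
\begin{equation}\label{eq:tel}
\ell_+=\rho_{\ell,H_J}+\sum_{j=1}^J\ell\,(\one_{H_j}-\one_{H_{j-1}}).
\end{equation}

\paragraph{Step 3: The residual.} Let $\rho=\rho_{\ell,H_J}$ and $\sigma^2=K_2\beta t^28^{-J}$. Then $P_S(\rho>y)\le\min(1,\sigma^2/y^2)$. The bound~\eqref{eq:sample} is uniform over $\mathcal B$, so it applies although the flags depend on $\widehat P$. It gives
\[
\Big|\int\rho\,d\widehat P-\int\rho\,dP_S\Big|\le\int_0^{K_2t}\Big(\frac{\min(1,\sigma/y)}{\sqrt n}+\frac1n\Big)dy=O\Big(\frac{\beta\delta\log(1/(\beta\epsilon))}{\sqrt\Lambda}\Big).
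\]
Here we used $\sigma/\sqrt n=O(\beta\delta/\sqrt\Lambda)$ and $t/n=O(\beta\delta/\Lambda)$, the latter because $8^J\le u$.

\paragraph{Step 4: The increments.} If $J=0$ there are none, so assume $J\ge1$ and hence $2^J\le m$. Fix a cell $R$ of level $j\ge1$, with parent $R'$. The functions
\[
\ell\,(\one_{H_R}-\one_{H_{R'}})\one_S=(\rho_{\ell,H_{R'}}-\rho_{\ell,H_R})\one_S\qquad(\ell\in R)
\]
have second moment $O(\beta t^28^{-j})$ and span a space of dimension at most $d+1$. Choose among them a basis of maximal absolute determinant, that is, a barycentric spanner~\cite{AK}. By Cramer's rule, each function of the family is a combination of this basis with coefficients in $[-1,1]$.

Stack the bases of all cells into one known vector $X$. It has $\mathrm{poly}(1/\epsilon)$ coordinates, and
\[
\E|X|^2=\sum_{j=1}^J\Ot\big(t^{-k/2}2^{jk}\beta t^28^{-j}\big)=\Ot\big(\beta t^{2-k/2}m^{k-3}\big).
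\]
Estimate $\E X$ to $\ell_\infty$ error $\beta\delta/\Lambda$. This determines the mean under $P_S$ of the sum in~\eqref{eq:tel}, for every $\ell$, to within $J(d+1)\beta\delta/\Lambda$. The cost is $\Ot(\beta^{-1/2}t^{-k/4}u\,m^{(k-3)/2})$. It equals~\eqref{eq:cost}, because $m^{(k+3)/2}=u(t/\tau)^{k/4}$.

\paragraph{Conclusion.} For $\Lambda$ large enough, the errors meet the requirement of Step 1. With $\nu=2k/(k+3)$ and $\tau\ge t$,
\[
\tau^{-k/4}u^2m^{-3}=\tau^{-k/4}u^\nu(\tau/t)^{3\nu/4}\le\tau^{-k/4}(128\tau/\delta)^\nu .
\]
We have $\delta\ge\epsilon$ and $\max(\epsilon/128,\beta^{2/k})\le\tau\le2$. By~\eqref{eq:Q}, each layer costs $\Ot(Q)$. \qed

\subsubsection{Analysis of the algorithm}

The algorithm of Section~\ref{sec:alg} makes polylogarithmically many subroutine calls. Divide $\eta$ among them, abort any call that exceeds its budget, and suppose that all succeed. The cost of Lemma~\ref{lem:var} is $\Ot(Q)$, as is seen by taking $\tau=\max(\epsilon,\beta^{2/k})$ in~\eqref{eq:Q}. So the total cost is $\Ot(Q)$.

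\paragraph{Step 1: Initialization.} Every initial pair has $P(\ell>0)\le4\beta$, so $F(w,z)\le z+4(1-z)_+\le7$. As $C\ge-1$, the initial set is $8$-valid. For each $w\in\W_\epsilon$ it contains a threshold in $[\VaR_\alpha(w),\VaR_\alpha(w)+\epsilon/8]$. The slope of $F(w,\cdot)$ is at most $1$, so a best initial threshold $z_w$ satisfies $F(w,z_w)\le C(w)+\epsilon/8$.

\paragraph{Step 2: Refinement.} Suppose $A$ is $\delta$-valid and contains each $(w,z_w)$. Since $|\widehat F-F|\le\delta/16$, these pairs are not deleted. Every surviving pair has
\[
F(w,z)\le F(w,z_w)+\delta/4\le C(w)+\delta/2 .
\]
So the new set is $\delta/2$-valid.

\paragraph{Conclusion.} The last round has $\delta<2\epsilon$, so $|\widehat C-C|\le\delta/16+\epsilon/8\le\epsilon/4$ on $\W_\epsilon$. Thus $\mathcal D$ itself is an admissible output, and every admissible output has error at most $\epsilon/2$ on $\W_\epsilon$. Both CVaR functions are $1$-Lipschitz in the $\ell_1$ norm, so the error on $\W$ is at most $\epsilon$. \qed

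\subsection{Proof of Proposition~\ref{prop:lower} (Lower bound)}\label{app:lower}

Step 1 is standard. Step 3 plays the role of the spherical harmonic estimates in~\cite{BLM,LLW}, in a local form suited to the simplex. Step 4 combines the dimension count of~\cite{FGGS} with a truncation of fractional queries in the manner of~\cite{CGMSY}.

\paragraph{Step 1: Few assets, and the classical rate.} As in~\cite{JT}, let all assets lose $1$ together with probability $p\in\{\beta/2,\ \beta/2+3\beta\epsilon\}$, and lose $0$ otherwise. The two CVaR values differ by $3\epsilon$. The oracles can be taken as rotations by $\arcsin\sqrt p$, which differ by $O(\epsilon\sqrt\beta)$ in norm. So $\Omega(\beta^{-1/2}\epsilon^{-1})$ queries are needed, which settles $d\le4$.

The two laws have squared Hellinger distance $O(\beta\epsilon^2)$, so $\Omega(\beta^{-1}\epsilon^{-2})$ classical samples are needed. The matching upper bound follows from relative deviations for halfspaces and the identity
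\[
C(w)=-1+\int_{-1}^1\min\{1,\beta^{-1}P(w^\top x>y)\}\,dy .
\]
From now on $k\ge4$.

\paragraph{Step 2: Many separate tails.} For $v\in[0,1]^k$ let $w(v)=(v_1/k,\dots,v_k/k,1-\sum_iv_i/k)\in\W$. An affine function $f_0+\sum_if_iv_i$ equals $w(v)^\top x$ for $x_i=f_0+kf_i$ ($i\le k$) and $x_d=f_0$. We may therefore describe scenarios as affine functions of $v$ with bounded coefficients. Rescaling them into $[-1,1]^d$ changes $\epsilon$ only by a constant factor.

Let $M,m\ge1$ be integers with $\gamma:=2\beta M^k\le1$. Divide $[0,1]^k$ into $M^k$ equal cubes with centers $c_j$. The \emph{core} of cube $j$ is $\{v:\|M(v-c_j)\|_\infty\le1/4\}$. For $i\in\{0,\dots,m-1\}^k$ define the affine functions
\begin{gather*}
T_j(v)=|v|^2-|v-c_j|^2,\qquad a_i(y)=y_1-\frac{i_1+i_2y_2+\dots+i_ky_k}{8km},\\
T_{j,i}(v)=T_j(v)+\frac{a_i(M(v-c_j))}{4M^2}.
\end{gather*}
Let $\sigma=(\sigma_{j,i})$ be a string of $n=M^km^k$ bits. The distribution $P_\sigma$ gives mass $\beta$ to each $T_j$. For each $(j,i)$ it gives mass $\beta/m^k$ to $T_{j,i}$ if $\sigma_{j,i}=1$, and otherwise to a dummy scenario reserved for $(j,i)$. The remaining mass $1-\gamma$ goes to one more dummy, labelled $\ket0$. The dummies are distinct constants in $[-k-1,-k]$.

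Let $v$ lie in core $j$, and put $y=M(v-c_j)$. For $j'\ne j$ we have $M(v-c_{j'})=y+e$ with $e$ a nonzero integer vector. Then
\[
M^2\big(T_j(v)-T_{j'}(v)\big)=|e|^2+2y^\top e\ge\tfrac12\|e\|_1,\qquad|a_i(y+e)|<2\|e\|_1 .
\]
So on core $j$ all scenarios of other cubes, and all dummies, lie strictly below $T_j$. Each $T_{j,i}$ meets $T_j$ somewhere on core $j$, and the $a_i$ are distinct and nonzero. Hence all listed scenarios are distinct. Moreover $P_\sigma(L>T_j(v))\le\beta\le P_\sigma(L\ge T_j(v))$, so $T_j(v)$ is an optimal threshold. On core $j$ this gives
\begin{equation}\label{eq:hard}
C_\sigma(w(v))=T_j(v)+\frac1{4M^2m^k}\sum_i\sigma_{j,i}\,a_i(y)_+ .
\end{equation}

\paragraph{Step 3: Separation.} For real coefficients $s=(s_i)$ let $f=\sum_is_i(a_i)_+$, and let $\|f\|_\infty$ be its supremum norm on $[-\frac14,\frac14]^k$. We show that
\begin{equation}\label{eq:riesz}
\|f\|_\infty=\Omega(m^{-3/2}|s|).
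\end{equation}
Fix a smooth $\chi$ supported in $(-\frac14,\frac14)$ and equal to $1$ on $[-\frac18,\frac18]$. Let $y'=(y_2,\dots,y_k)\in[-\frac14,\frac14]^{k-1}$. The second derivative of $(a_i)_+$ in $y_1$ is a unit point mass at the zero of $a_i$, which lies in $[-\frac18,\frac18]$. Put $\Psi(\vartheta)=\sum_is_i\exp(\mathrm i\,i^\top\vartheta)$, with $\mathrm i=\sqrt{-1}$. For $\xi=8km\lambda$, integration by parts gives
\[
\Psi(\lambda,\lambda y')=\int f(y_1,y')\,\big(\chi''+2\mathrm i\xi\chi'-\xi^2\chi\big)(y_1)\,e^{\mathrm i\xi y_1}\,dy_1 .
\]
Apply Plancherel's theorem to $f\chi''$, $f\chi'$ and $f\chi$. For $\lambda\in[4\pi,6\pi]$ we have $\xi=O(m)$ and $d\lambda=d\xi/(8km)$, so
\[
\int_{4\pi}^{6\pi}|\Psi(\lambda,\lambda y')|^2\,d\lambda=O(m^3\|f\|_\infty^2).
\]
Now integrate over $y'$. For each such $\lambda$, the points $\lambda y'$ cover $[-\pi,\pi]^{k-1}$, with Jacobian at most $(6\pi)^{k-1}$. The left side is therefore at least a constant times the integral of $|\Psi|^2$ over a full period. That integral is $(2\pi)^k|s|^2$, which proves~\eqref{eq:riesz}.

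By the Gilbert--Varshamov bound, there is a code of at least $e^{n/8}$ strings with pairwise Hamming distance at least $n/4$. Two codewords differ in at least $m^k/4$ positions of some cube $j$. By~\eqref{eq:hard} and~\eqref{eq:riesz}, their CVaR functions differ somewhere by at least
\begin{equation}\label{eq:sep}
c_1M^{-2}m^{-(k+3)/2},
\end{equation}
where $c_1=c_1(d)>0$ includes the rescaling. If this exceeds $2\epsilon$, a successful algorithm identifies the codeword.

\paragraph{Step 4: The cost of identification.} Assume $n\ge200$. The state of $P_\sigma$ is $\cos\theta\ket0+\sin\theta\ket{\phi_\sigma}$, where $\sin^2\theta=\gamma$ and $\theta\in[0,\pi/2]$. The unit vector $\ket{\phi_\sigma}$ is orthogonal to $\ket0$ and is affine in the bits of $\sigma$. Choose the oracle
\[
U_\sigma=\exp(\theta\Gamma_\sigma),\qquad\Gamma_\sigma=\ket{\phi_\sigma}\!\bra0-\ket0\!\bra{\phi_\sigma},\qquad\|\Gamma_\sigma\|=1 .
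\]
Inverse and controlled queries are exponentials of the same kind. Defer all measurements, and let $\psi_\sigma$ be the final state after $q$ queries. Expand each exponential in its power series. The terms of total order $l$ form a polynomial of degree at most $l$ in $\sigma$, with norm at most $(q\theta)^l/l!$.

Let $D=\lfloor n/100\rfloor\ge2$, and suppose $q\theta\le D/10$. The terms of order above $D$ have total norm at most $\sum_{l>D}(e/10)^l<1/10$. So every $\psi_\sigma$ is within $1/10$ of one fixed subspace, spanned by the coefficients of the multilinear monomials of degree at most $D$. The projector $\Pi$ onto this subspace has rank at most
\[
\sum_{l\le D}\binom nl\le(100e)^{n/100}\le e^{n/16}.
\]
Let $\Pi_\sigma$ be the mutually orthogonal projectors onto the outcomes decoded as $\sigma$. Success implies
\[
\operatorname{tr}(\Pi_\sigma\Pi)\ge\|\Pi_\sigma\Pi\psi_\sigma\|^2\ge\big(\sqrt{2/3}-1/10\big)^2>1/2 .
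\]
Summing over the code gives $e^{n/8}/2\le e^{n/16}$, which is false for $n\ge200$. Since $\theta\le\frac\pi2\sqrt\gamma$, we conclude that
\[
q=\Omega(n/\sqrt\gamma)=\Omega\big(\beta^{-1/2}M^{k/2}m^k\big).
\]

\paragraph{Conclusion.} Let $\max(\epsilon,\beta^{2/k})\le\tau\le1$. For a small constant $c_2\le1/2$, take
\[
M=\max\{1,\lfloor c_2\tau^{-1/2}\rfloor\},\qquad m=\Big\lfloor\Big(\frac{c_1}{3\epsilon M^2}\Big)^{2/(k+3)}\Big\rfloor .
\]
Then $2\beta M^k\le1$, $M=\Theta(\tau^{-1/2})$ and $\epsilon M^2\le\max(\epsilon_0,c_2^2)$. For $c_2$ and $\epsilon_0$ small enough, $m\ge200$, and~\eqref{eq:sep} is at least $3\epsilon$. Step 4 gives $q=\Omega(\beta^{-1/2}\tau^{-k/4}(\tau/\epsilon)^\nu)$. Maximizing over $\tau$ gives $\Omega(Q)$. \qed

\subsection{Proof of Proposition~\ref{prop:reuse} (Reuse)}\label{app:reuse}

Let $\widetilde C$ be the CVaR under $\widehat{\mathcal D}$, so that $|\widetilde C-C|\le\epsilon$ on $\W$. Then
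\[
C(w')\ge\widetilde C(w)+\widehat g(w)^\top(w'-w)-\epsilon\ge C(w)+\widehat g(w)^\top(w'-w)-2\epsilon .
\]
If $\widehat w$ minimizes $\widetilde C+\varphi$ on a subset containing $w$, then
\[
(C+\varphi)(\widehat w)\le(\widetilde C+\varphi)(w)+\epsilon\le(C+\varphi)(w)+2\epsilon .
\]
Finally, suppose a map $\widetilde g$ is within $\epsilon$ of a subgradient of $C$ at every $w\in\W$. Each such subgradient $g$ has $w^\top g=C(w)$, and $|w|\le1$. So $w\mapsto w^\top\widetilde g(w)$ is uniformly within $\epsilon$ of $C$, and Proposition~\ref{prop:lower} applies. \qed

\end{document}
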